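# Density-preserving quantization with bounded degree and with many centers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $K$-medoids of the unweighted $k$-nearest neighbor graph on $n$ points sampled from a density $p$ on $\mathbb R^d$, $d\ge2$. Alamgir, Lugosi and von Luxburg showed that the optimal medoids follow $p$ when $k\ge(\log n)^{1+\alpha}$ and $K=o(n/k)$. We go beyond both restrictions. For densities bounded above and below and almost everywhere continuous on a Lipschitz domain, a sufficiently large constant $k$ works for every diverging $K=o(n)$. When $k$ diverges and $K$ has order $n/k$, we give a necessary and sufficient condition for all asymptotically optimal medoids to follow $p$, valid for every density. In the plane the condition is explicit: the limit of $n/(kK)$ must avoid seven intervals, all below $41$. In higher dimensions the exceptional limits form a set of density zero. In both regimes we also find the exact asymptotics of the quantization error.

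**Keywords:** Vector quantization, kNN graph, medoids, percolation

## 1. Introduction

A vector quantizer replaces a large sample by a few centers. If the centers are to stand in for the sample, they should be distributed like it. Euclidean $K$-means fails this test, since its optimal centers follow a density proportional to $p^{d/(d+2)}$ (Graf and Luschgy, 2000). Alamgir, Lugosi and von Luxburg (2014) proposed to use instead the $K$-medoids for the shortest path distance in the unweighted $k$-nearest neighbor (kNN) graph. Their main result, Theorem 8, states that these medoids follow $p$ if
$$K\to\infty,\qquad k\ge(\log n)^{1+\alpha},\qquad k\log n/n\to0,\qquad kK/n\to0 .$$
It assumes that $p$ is Lipschitz and bounded away from zero on a compact set, and that the optimal continuum quantizer is unique. Its proof leaves boundary effects aside.

How sparse may the graph be, and how many centers may we ask for? The conditions above make the graph distance close to a Riemannian distance. With constant $k$ the graph is disconnected, and its local geometry stays random. With $K$ of order $n/k$ a cell is only a few edges wide, and the rounding of distances to integers affects the error at leading order. We treat both situations.

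Our first result, Theorem 4, replaces the two conditions on $k$ by $k\ge k_0$, where $k_0$ does not depend on $n$. A graph with $O(n)$ edges is therefore enough. We need neither uniqueness nor Lipschitz continuity of $p$, and the medoids only have to be asymptotically optimal. We account for the boundary of the support, which we assume to be Lipschitz. The medoids follow $p$ at every scale larger than their own spacing.

Our second result, Theorem 5, concerns $n/(kK)\to m<\infty$ and makes no assumption on $p$. It gives an exact criterion on $m$ for density preservation, which we evaluate in Theorem 11. In the plane the criterion reads
$$m\in\bigcup_{j\ge1}\Big[\frac{3\sqrt3}{2\pi}j^2,\ \frac{2\sqrt3}{\pi}j^2\Big].$$
These intervals overlap from $j=7$ on. For diverging $k$, the condition $kK/n\to0$ can thus be replaced in the plane by $kK/n\le1/41$.

We build on several lines of earlier work. Convergence of the kNN graph distance for growing $k$ is due to Alamgir and von Luxburg (2012). For fixed $k$, Häggström and Meester (1996) studied percolation, and Bagchi and Bansal (2008) studied metric distortion. For graphs with a fixed connection radius, shape theorems were proved by Yao, Chen and Guo (2011) and, for uniform samples on manifolds, by Dubin, Gorski and Michelen (2026). Mitsche and Penrose (2020) proved laws of large numbers for the domination number and related optimal values in such graphs. On the quantization side, the closest work is that of Bourne, Schmitzer and Wirth (2018). They describe planar quantizers with a non-homogeneous cost through a convex energy computed from hexagons, and our planar computation uses the same idea.

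The proof first shows that, on most small cubes, the graph looks like uniformly sampled Euclidean space with a distance that may be rounded up. A few extra centers take care of all remaining vertices. We then apply the block decomposition familiar from Zador's theorem (Graf and Luschgy, 2000). This reduces density preservation to strict convexity of one function of one variable.

## 2. Definitions and formal setup

Let $d\ge2$, let $P$ be a probability measure on $\mathbb R^d$ with density $p$, and let $V_n$ be an i.i.d. sample of size $n$. The graph $G_n$ joins two sample points if either is among the $k$ nearest neighbors of the other. We draw its edges as segments and denote its shortest path distance by $D$. Both $k$ and the number $K$ of centers may depend on $n$. Put
$$m_n=\frac{n}{kK}.$$

Since $G_n$ may be disconnected, we discard the components that are smaller than an average cell. Let $W_n$ be the union of the components with at least $n/K$ vertices, and set
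$$\Phi_n(A)=\frac1n\sum_{v\in W_n}D(v,A)^2,\qquad \Phi_n^*=\min_{A\subset W_n,\ |A|=K}\Phi_n(A).$$
For connected $G_n$ this is the objective of Alamgir et al. (2014). Random $K$-element sets $A_n\subset W_n$ are *asymptotically optimal* if $\Phi_n(A_n)/\Phi_n^*\to1$ in probability. Any choice of exact minimizers qualifies.

**Definition 1 (Following a density)** *Let $\nu_n$ be the uniform probability measure on $A_n$. The sets $A_n$ follow $p$ if $\nu_n\to P$ weakly in probability. They follow $p$ at all scales if, for every sequence of grids of cubic bins of side $h_n$ with $Kh_n^d\to\infty$,*
$$\sum_{\text{bins }B}|\nu_n(B)-P(B)|\to0\quad\text{in probability.}$$

The second property implies the first, by letting $h_n\to0$ slowly.

**Definition 2 (Regular density)** *The density $p$ is regular if it vanishes outside the closure $\mathcal X$ of a bounded Lipschitz domain, satisfies $0<p_{\min}\le p\le p_{\max}<\infty$ on $\mathcal X$, and is continuous almost everywhere.*

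We write $\eta_d$ for the volume of the unit ball, $tQ$ for the concentric dilate of a cube $Q$, and $a\pm b$ for a number in $[a-b,a+b]$. "Whp" means with probability tending to one. Constants $C$ may change from line to line.

## 3. Vector quantization with exact and rounded distances

Let $\chi(t)$ be either $t$ or $\lceil t\rceil$ for $t\ge0$, let $\chi(t)=0$ for $t<0$, and put $\phi=\chi^2$. A *configuration* is a nonempty finite subset $A$ of a closed cube $Q$. Its *intensity* is $|A|/\operatorname{vol}Q$, and its *error* is the mean of $\phi(\operatorname{dist}(x,A))$ over $x\in Q$. For $c,\lambda>0$ define
$$e(c)=\inf\{\text{errors of configurations of intensity}<c\},\qquad f(\lambda)=\inf_{c>0}\,(e(c)+\lambda c).$$

**Lemma 3 (The optimal error)**

1. *The function $e$ is finite, positive, nonincreasing and convex, and $e(0+)=\infty$. Given $c,\varepsilon>0$, every sufficiently large cube carries a configuration of intensity less than $c$ and error at most $e(c)+\varepsilon$.*
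2. *If $\chi(t)=t$, then $e(c)=\zeta_dc^{-2/d}$, where $\zeta_d>0$ is Zador's constant. If $\chi(t)=\lceil t\rceil$, then $\zeta_dc^{-2/d}\le e(c)\le(\zeta_d^{1/2}c^{-1/d}+1)^2$.*
3. *For a cube $Q$ of side $T\ge1$ and a finite set $A\subset Q$,*
$$\int_Q\phi(\operatorname{dist}(x,A\cup\partial Q))\,dx+\lambda|A|\ge f(\lambda)T^d-C_d(1+\lambda)T^{d-1}.$$

**Proof**
*Part 1.* Take two configurations and $t\in[0,1]$. Cut a cube of large side $T$ into slabs with volume fractions $t$ and $1-t$. Pack each slab with translates of one configuration, and put a $1$-net of $O(T^{d-1})$ points on the remainder. The resulting intensity and error exceed the corresponding convex combinations by at most $O(1/T)$. This gives convexity and the last claim. At intensity less than $c$, balls of radius $(2\eta_dc)^{-1/d}$ around the centers cover at most half of the cube. Hence $e(c)\ge\frac12(2\eta_dc)^{-2/d}$. Finiteness and monotonicity are immediate.

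*Part 2.* Use scaling, the bounds $t\le\lceil t\rceil\le t+1$, and Minkowski's inequality.

*Part 3.* By continuity of $e$, a configuration of intensity exactly $c$ has error at least $e(c)$. So $\int_Q\phi(\operatorname{dist}(x,A'))\,dx+\lambda|A'|\ge f(\lambda)T^d$ for every configuration $A'$ in $Q$. Let $A'$ be $A$ together with a $1$-net, of size $O(T^{d-1})$, of the collar $\{x\in Q:\operatorname{dist}(x,\partial Q)\le1\}$. In the collar the integrand is at most $1$. Outside it, $\operatorname{dist}(x,A')\le\operatorname{dist}(x,A\cup\partial Q)$. ■

With $e(0)=\infty$, Part 1 and convex duality give
$$e(c)=\sup_{\lambda>0}\,(f(\lambda)-\lambda c),\qquad c\ge0. \tag{1}$$

Call $m\in(0,\infty)$ *admissible* if the function $e$ for $\chi(t)=\lceil t\rceil$ is not affine on any neighborhood of $1/(\eta_dm)$. This property depends only on $m$ and $d$.

## 4. Quantization with the shortest path distance

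### 4.1. Distribution of the medoids

**Theorem 4 (Bounded degree suffices)** *For every regular density $p$ there is a constant $k_0$ with the following property. If $k\ge k_0$, $K\to\infty$ and $kK/n\to0$, then every asymptotically optimal sequence of medoids follows $p$ at all scales. If moreover $k$ is constant or tends to infinity, then*
$$\frac{\Phi_n^*}{(\eta_dm_n)^{2/d}}\to\theta\mu^2\zeta_d\quad\text{in probability.}$$
*For constant $k$, the numbers $\theta\in(0,1]$ and $\mu\in(0,\infty)$ depend only on $k$ and $d$. For $k\to\infty$, both equal $1$.*

For constant $k$, consider the kNN graph of a homogeneous Poisson process. Then $\theta$ is the fraction of points in its infinite component, and $\mu$ is the number of edges needed per unit of distance (Lemma 15). Neither changes with the intensity once lengths are measured in units of the neighborhood radius. This is why the randomness of a sparse graph does not bias the medoids.

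**Theorem 5 (Exact criterion for $K$ of order $n/k$)** *Let $p$ be any density on $\mathbb R^d$. Suppose that $k,K\to\infty$ and $m_n\to m\in(0,\infty)$. Then $\Phi_n^*\to e(1/(\eta_dm))$ in probability, with $e$ defined by $\chi(t)=\lceil t\rceil$. Furthermore:*

1. *If $m$ is admissible, every asymptotically optimal sequence follows $p$ at all scales.*
2. *If $m$ is not admissible, some asymptotically optimal sequence does not follow $p$.*

Part 2 concerns asymptotically optimal sets. For exact minimizers at a non-admissible $m$, lower order terms matter, and we make no claim.

### 4.2. Local geometry of the graph

We prove the two theorems together. In Theorem 4, passing to subsequences lets us assume that $k$ is constant or tends to infinity. We use the following normalization, under which $K/N\to c$.

| | $\chi(t)$ | $N$ | $\sigma$ | $c$ | $\theta$ |
|---|---|---|---|---|---|
| Theorem 4 | $t$ | $K$ | $\mu(\eta_dm_n)^{1/d}$ | $1$ | as stated |
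| Theorem 5 | $\lceil t\rceil$ | $\eta_dn/k$ | $1$ | $1/(\eta_dm)$ | $1$ |

Fix grids of bins as in Definition 1. Given $T$, split the bins into equal half-open cubes of side $(T+o(1))N^{-1/d}$, called *tiles*. For a tile $Q$ of positive mass, let $|\cdot|_Q$ be the multiple of the Euclidean norm in which $Q$ has side $T_Q=(NP(Q))^{1/d}$. For an integer $J\ge2$, call $Q$ *$J$-accurate* if $\sqrt T\le T_Q\le T^2$ and the following hold.

- **(A1)** $Q$ contains at least $(1-1/J)nP(Q)$ sample points. Each of its $J^d$ equal subcubes contains $(1\pm1/J)\theta nP(Q)/J^d$ points of $W_n$.
- **(A2)** $D(u,v)\le\sigma\chi(|u-v|_Q+1/J)$ for all $u,v\in W_n\cap Q$.
- **(A3)** $D(v,a)\ge\sigma\chi\big(\min\{|v-a|_Q,\operatorname{dist}_Q(v,\partial Q)\}-1/J\big)$ for all $v\in W_n\cap Q$ and $a\in W_n$.

The next two propositions hold under the assumptions of either theorem. They are proved in Section 4.4 for Theorem 5 and in Appendix A for Theorem 4.

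**Proposition 6 (Most tiles are accurate)** *For every $\varepsilon>0$, every sufficiently large $T$ and every $J$, whp the $J$-accurate tiles have total $P$-mass at least $1-\varepsilon$.*

On this event at most $(\varepsilon+1/J)n$ sample points lie outside accurate tiles. Also $|W_n|$ has order $n$ while $K=o(n)$, so $\Phi_n^*$ is well defined whp.

**Proposition 7 (Few centers control the remaining vertices)** *For every $\varepsilon>0$ there are sets $S_n\subset W_n$ such that $|S_n|\le\varepsilon K$ whp and*
$$\frac1n\sum_{v\in W_n}\big(D(v,S_n)/\sigma\big)^4=O_P(1).$$

### 4.3. From local geometry to the distribution of the medoids

Write $\Psi(A;U)=(\theta n\sigma^2)^{-1}\sum_{v\in W_n\cap U}D(v,A)^2$ and $\Psi(A)=\Psi(A;\mathbb R^d)=\Phi_n(A)/(\theta\sigma^2)$.

**Lemma 8 (Lower bound)** *Fix $\lambda,\varepsilon>0$. Whp, for all $A\subset W_n$ and all unions of bins $U$,*
$$\Psi(A;U)+\lambda|A\cap U|/N\ge f(\lambda)P(U)-\varepsilon .$$

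**Proof** Let $Q$ be an accurate tile. Measure lengths and volumes by $|\cdot|_Q$, and put $\tau=(1+2\sqrt d\,T^2)/J$. If $g$ is the distance to a set of at most $M$ points of $Q$, with or without $\partial Q$ added, then for $\tau\le1$
$$\int_Q\big(\phi(g+\tau)-\phi(g-\tau)\big)\le C(M,T)\,\tau. \tag{2}$$
This is clear for $\phi(t)=t^2$. In the rounded case the integrand is bounded and vanishes unless $g$ is within $\tau$ of an integer. That happens only on a bounded number of shells and slabs of width $2\tau$.

We claim that, given $\delta>0$, if $T$ and then $J$ are large,
$$\Psi(A;Q)+\lambda|A\cap Q|/N\ge(f(\lambda)-\delta)P(Q). \tag{3}$$
Since $P(Q)=T_Q^d/N$, we may assume $|A\cap Q|\le f(\lambda)T^{2d}/\lambda$. Let $g$ be the distance to $(A\cap Q)\cup\partial Q$. By (A3), $D(v,A)\ge\sigma\chi(g(v)-1/J)$ for $v\in W_n\cap Q$. By (A1),
$$\Psi(A;Q)\ge\frac{1-1/J}{N}\int_Q\phi(g-\tau).$$
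Now (2) and Part 3 of Lemma 3 give (3). Sum (3) over the accurate tiles in $U$ and apply Proposition 6. ■

**Lemma 9 (Upper bound)** *Fix $c_1,c_2,\varepsilon>0$, and let $U_1,U_2$ be complementary unions of bins. Whp there is $A\subset W_n$ with*
$$|A\cap U_i|\le(c_iP(U_i)+\varepsilon)N\quad(i=1,2),\qquad\Psi(A)\le P(U_1)e(c_1)+P(U_2)e(c_2)+\varepsilon.$$

**Proof** For large $T$, Lemma 3 provides in each accurate tile $Q\subset U_i$ a configuration of fewer than $c_iT_Q^d=c_iNP(Q)$ points, with error at most $e(c_i)+\varepsilon/4$. Move each point to a vertex of $W_n$ in the same subcube. By (A1), (A2) and (2), any set $A$ containing these vertices has $\Psi(A;Q)\le(e(c_i)+\varepsilon/2)P(Q)$ when $J$ is large.

Let $A$ consist of all these vertices and a set $S_n$ from Proposition 7 with $|S_n|\le\varepsilon N$. For any $\delta>0$ we can choose $T$ and $J$ so that whp at most $\delta n$ vertices lie outside accurate tiles. By the Cauchy–Schwarz inequality they contribute at most $\sqrt\delta\,O_P(1)$ to $\Psi(A)$, where the $O_P(1)$ term does not depend on $\delta$. As $\delta$ is arbitrary, the probability that no suitable $A$ exists tends to zero. ■

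**Proof [Theorems 4 and 5].** *Overview:* The two lemmas identify the optimal error. An uneven allocation of centers then costs a Jensen gap of $e$, which vanishes only where $e$ is affine.

*The optimal error.* Apply Lemma 9 with $c_1=c_2$ slightly below $c$, and add arbitrary vertices to reach $K$ centers. Apply Lemma 8 with $U=\mathbb R^d$, and use (1). Together these give $\Phi_n^*/(\theta\sigma^2)\to e(c)>0$ in probability, which is the claimed limit in both theorems. Thus $A_n$ is asymptotically optimal exactly when $\Psi(A_n)\to e(c)$ in probability.

*Suppose $e$ is not affine near $c$.* This is always so in Theorem 4. Fix $\delta>0$ and consider the compact set of pairs $(a,b)\in[0,1]^2$ with $a-b\ge\delta$. Put
$$H_{\lambda_1,\lambda_2}(a,b)=bf(\lambda_1)-\lambda_1ca+(1-b)f(\lambda_2)-\lambda_2c(1-a).$$
If $b>0$, then (1) shows that the supremum over $\lambda_1,\lambda_2>0$ is
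$$b\,e\Big(\frac{ca}b\Big)+(1-b)\,e\Big(\frac{c(1-a)}{1-b}\Big)>e(c).$$
If $b=0$, the supremum is $e(c(1-a))$. This also exceeds $e(c)$, for otherwise the convex nonincreasing function $e$ would be constant near $c$. By compactness there are $\gamma>0$ and finitely many pairs $(\lambda_1,\lambda_2)$ such that the maximum of their functions $H_{\lambda_1,\lambda_2}$ exceeds $e(c)+\gamma$ on the whole set.

Suppose $\sum_B|\nu_n(B)-P(B)|\ge2\delta$, and let $U$ be the union of the bins with $\nu_n(B)>P(B)$. Then $a=\nu_n(U)$ and $b=P(U)$ satisfy $a-b\ge\delta$. Apply Lemma 8 to $U$ and its complement, with the finitely many multipliers just chosen. Outside an event of vanishing probability, this yields $\Psi(A_n)\ge e(c)+\gamma/2$. Hence asymptotically optimal sets follow $p$ at all scales.

*Suppose $e$ is affine on $[c-2t,c+2t]\subset(0,\infty)$.* Choose a coordinate half-space $U_1$ of mass $1/2$, and grids for which it is a union of bins. For $0<\delta<t$, apply Lemma 9 with $c_1=c-t-\delta$, $c_2=c+t-\delta$ and $\varepsilon=\delta/4$. The resulting set has fewer than $K$ points for large $n$. Complete it with vertices of $W_n\cap U_2$, of which there are enough by Proposition 6. Whp we obtain a $K$-element set with
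$$|A\cap U_1|/K\le\tfrac12-\tfrac t{3c},\qquad\Psi(A)\le e(c-\delta)+\delta.$$
Since $\delta$ is arbitrary, minimizers of $\Psi$ subject to the first inequality are asymptotically optimal. They do not follow $p$, because $P(U_1)=1/2$ and $P(\partial U_1)=0$. ■

### 4.4. Local geometry when $K$ has order $n/k$

If $v$ is one of the $k$ nearest neighbors of $u$, the open ball $B(u,|u-v|)$ contains at most $k$ sample points. Moving from a point $y$ of the edge towards $u$, by the distance $\min\{t,|y-u|\}$, gives the following fact.

**(E)** If an edge longer than $t$ passes through $y$, then some open ball of radius $t$, centered within $t$ of $y$, contains at most $k$ sample points.

**Lemma 10 (Bounded cubes, growing $k$)** *Let $k\to\infty$. Suppose that, after rescaling, $Q$ is a cube of side between $3$ and a constant, and that the sample, i.i.d. or Poisson, has intensity $(1+g_n)k/\eta_d$ with $\int_{3Q}|g_n|\to0$. Fix $\gamma,\varepsilon\in(0,1/2)$. Whp:*

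1. *Every open ball of radius $1+\gamma$ in $3Q$ contains more than $k$ points, and every edge meeting $Q$ has length at most $1+\gamma$.*
2. *Any two vertices $u,v\in Q$ are joined inside $Q$ by a path of at most $\lceil|u-v|+\varepsilon\rceil$ edges.*

**Proof** We may decrease $\gamma$. Split $3Q$ into a large fixed number of equal subcubes. By Chebyshev's inequality, each contains $(1+o_P(1))k/\eta_d$ points per unit volume. Approximate balls from inside and outside by unions of subcubes. Whp, all balls of radius $1+\gamma$ in $3Q$ contain more than $k$ points, and all closed balls of radius $1-\gamma$ in $3Q$ contain at most $k$. Part 1 follows by (E).

Moreover, vertices of $Q$ at distance at most $1-\gamma$ are adjacent, and every point of $Q$ is within $\gamma$ of a vertex in $Q$. Divide $[u,v]$ into $j=\lceil|u-v|+\varepsilon\rceil$ equal parts, and replace the division points by such vertices. Each step has length at most $1-\varepsilon/j+2\gamma$. Since $j$ is bounded, this is at most $1-\gamma$ for small $\gamma$. ■

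**Proof [Proposition 6, setting of Theorem 5].** Let $T\ge9$, and let $x_0$ be a Lebesgue point of $p$ with $T^{-1/2}<p(x_0)^{1/d}<T$. The tile $Q$ containing $x_0$, measured in $|\cdot|_Q$, satisfies the assumptions of Lemma 10. So whp all its vertices lie in one component. There are $(1+o_P(1))T_Q^dn/N$ of them, which exceeds $n/K$ if $T^{d/2}>2/c$. They then all belong to $W_n$.

Now (A1) follows from Chebyshev's inequality and (A2) from Part 2 of the lemma. If $\rho$ is the minimum in (A3), Part 1 gives $D(v,a)\ge\rho/(1+\gamma)$. This implies (A3) for small $\gamma$, since $D$ takes integer values.

Thus the tile containing $x_0$ is accurate whp. Integrate over $x_0$ with respect to $P$, using dominated convergence and Markov's inequality. The excluded points $x_0$ have mass tending to zero as $T\to\infty$. ■

**Proof [Proposition 7, setting of Theorem 5].** Fix an integer $t$, and let $S_n$ be a maximal subset of $W_n$ with pairwise graph distances greater than $6t$. Then $D(v,S_n)\le6t$ on $W_n$, and the graph balls of radius $3t$ around the points of $S_n$ are disjoint.

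A ball that is not a whole component contains vertices at distances $0,3,\dots,3t-3$ from its center. Their neighborhoods are disjoint, so the ball has at least $tk$ vertices. At most $n/(tk)=Km_n/t$ balls are this large.

Every other ball is a component with at least $n/K$ and fewer than $tk$ vertices. By (A1) and (A2), such a component meets no accurate tile when $T$ is large. By Proposition 6 these components contain $o_P(n)$ vertices in total, so there are $o_P(K)$ of them. Take $t>2m/\varepsilon$. ■

## 5. Admissible numbers of centers

In every dimension, small values of $m$ are not admissible. Indeed, $e(c)=1$ once $c$ is large enough for unit balls around the centers to cover space. The next theorem describes the rest of the range.

**Theorem 11 (Admissible ratios)**

1. *For $d=2$, the set of admissible $m$ is $\bigcup_{j\ge1}\big[\frac{3\sqrt3}{2\pi}j^2,\frac{2\sqrt3}{\pi}j^2\big]$. Its complement in $(0,\infty)$ consists of seven open intervals. Every $m\ge147\sqrt3/(2\pi)=40.52\ldots$ is admissible.*
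2. *For $d\ge3$ and $M\ge1$, the non-admissible $m\le M$ have Lebesgue measure at most $C_dM^{1-1/d}$.*

We prove Part 1 here and Part 2 in Appendix B. Put $E(v)=v\,e(1/v)$, the error per cell of volume $v$. Then $m$ is admissible exactly when $E$ is not affine near $\eta_dm$. Let $V$ be a convex polytope containing the origin, and let $a_F$ be the distance from the origin to the hyperplane of a facet $F$. Decomposing $V$ into cones over its facets and substituting $x=(u/v)^{1/d}y$ gives
$$v\int_V\phi(v^{1/d}|x|)\,dx=\int_0^v\sum_F\frac{a_F}d\int_F\phi(u^{1/d}|y|)\,dy\,du. \tag{4}$$

**Proof [Part 1].** We use Fejes Tóth's theorem on sums of moments (see Gruber, 1999). For nondecreasing $\phi$, a convex polygon $Q$ with at most six sides and a finite set $A$, it states that
$$\int_Q\phi(\operatorname{dist}(x,A))\,dx\ge|A|\int_H\phi(|x|)\,dx,$$
where $H$ is the centered regular hexagon of area $\operatorname{vol}Q/|A|$. Hexagonal tilings attain this bound asymptotically on large squares. Hence $E(v)$ is the integral of $\phi(|x|)$ over the centered regular hexagon of area $v$. If $a$ is its inradius, then $v=2\sqrt3a^2$, and (4) gives
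$$E'(v)=\int_0^1\Big\lceil a\sqrt{1+t^2/3}\Big\rceil^2dt .$$
This is a continuous nondecreasing function of $a$. It is constant on a neighborhood of $a$ exactly when $[a,2a/\sqrt3]$ contains no integer. So $m=v/\pi$ is admissible exactly when $\sqrt3j/2\le a\le j$ for some integer $j\ge1$. The intervals for $j$ and $j+1$ meet exactly when $3(j+1)^2\le4j^2$, that is, when $j\ge7$. ■

Combining Theorems 4, 5 and 11 along subsequences gives a simple rule. *For a regular density in the plane, optimal medoids follow $p$ at all scales whenever $k,K\to\infty$ and $K\le n/(41k)$.* The number $41$ cannot be replaced by $40$ if the conclusion is to cover all asymptotically optimal medoids, since $m=40$ is not admissible. For $d\ge3$ we do not know whether all large $m$ are admissible.

## Appendix A. Proof of Propositions 6 and 7 in the setting of Theorem 4

Adding points can remove edges from a kNN graph, so monotone comparison with homogeneous processes is unavailable. We compare with a homogeneous process only on cubes of fixed size, and pass to whole tiles by renormalization. The detours around bad clusters follow the method of Antal and Pisztora (1996).

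### A.1. Sparse sets of bad sites

Let an event depend only on the points in a region of mass at most $1/2$. Its probability for $V_n$ is at most $C_0$ times its probability for the Poisson process of intensity $np$, with $C_0$ absolute. To see this, condition the Poisson process on having $n$ points, an event of probability at least $n^{-1/2}/3$. The number of points outside the region is independent of the event and takes each value with probability $O(n^{-1/2})$.

Let $\Lambda$ be $\mathbb Z^d$ or a box in it. Lattice distances use the maximum norm, and sites at distance one are adjacent. Suppose each site is good or bad, and fix $\varepsilon\in(0,1/2]$. Call a finite connected set *heavy* if more than a fraction $\varepsilon$ of its sites are bad. Let $R(z)$ be one plus the supremum of the sizes of heavy sets containing $z$, with $R(z)=1$ if there is none.

**Lemma 12 (Heavy sets are small)** *Suppose the state of each site is determined by the points in a region, each region meets at most $\Delta$ others, and their union has mass at most $1/2$. Suppose that, for the Poisson process of intensity $np$, each site is bad with probability at most $\beta$. If $\beta\le\beta_0(d,\Delta,\varepsilon)$, then $\Pr(R(z)>t)\le C2^{-t}$ for the sample $V_n$. The same holds for a homogeneous Poisson process, without the condition on the mass.*

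**Proof** At most $C_d^s$ connected sets of size $s$ contain $z$, and each has $2^s$ subsets. Among any $\varepsilon s$ sites, at least $\varepsilon s/(\Delta+1)$ have disjoint regions. So a heavy set of size $s$ contains $z$ with Poisson probability at most $(2C_d\beta^{\varepsilon/(\Delta+1)})^s\le2^{-s}$. Sum over $s$ and multiply by $C_0$. ■

**Lemma 13 (Crossing many cubes)** *Let the sites be half-open grid cubes of side $\ell$ covering $B(v,\rho)$, and let $z$ be the cube containing the vertex $v$. Suppose that any curve along the edges that starts in a good cube, and stops on first reaching distance $\ell$ from its start, traverses at least $t$ complete edges. Then a path from $v$ that reaches Euclidean distance $\rho$ has at least*
$$t\,\frac{\rho/\ell-C_dR(z)}{1+C_d\varepsilon}$$
*edges.*

**Proof** Stop the path when it first reaches distance $\rho$. Put $y_0=v$, and let $y_{i+1}$ be the first point after $y_i$ at distance $\ell$ from $y_i$, as long as one exists. Let $g$ of the resulting pieces start in good cubes, and let the others start in $b$ distinct bad cubes. The starting cubes form a connected set containing $z$, of size at most $g+b$. Whether or not it is heavy, $b\le2\varepsilon g+R(z)$.

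The intervals with endpoints $|y_i-v|$ and $|y_{i+1}-v|$ cover $[0,\rho-\ell]$, and each has length at most $\ell$. Those belonging to one starting cube lie in an interval of length $(\sqrt d+2)\ell$. Hence $g+(\sqrt d+2)b\ge\rho/\ell-1$. The path has at least $tg$ edges. ■

### A.2. Rough distance bounds up to the boundary

Put $r=(k/n)^{1/d}$, which tends to zero. A *chart* is a bi-Lipschitz image of $[0,1]^d$ contained in $\mathcal X$. Since the boundary is Lipschitz, we can choose $\rho_0>0$ and a finite cover of $\mathcal X$ by relatively open sets $O$ with the following property. The points of $\mathcal X$ within $\rho_0$ of $O$ lie in one chart, whose $\rho_0$-neighborhood has mass at most $1/2$.

**Lemma 14 (The large component)** *There are $k_0$ and events $\Omega_n$ of probability tending to one such that, for $k\ge k_0$, each $O$ carries a random function $Z\ge1$ with the following properties.*

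*(a) For every $j$, the quantities $\mathbb E\sup\{Z(y)^j:y\in O,\,|y-x|\le r\}$ and $\mathbb E\,n^{-1}\sum_{v\in V_n\cap O}Z(v)^j$ are bounded uniformly in $x\in O$ and large $n$.*

*(b) On $\Omega_n$ there are a component $\Gamma=\Gamma_O$ of $G_n$ and a map $x\mapsto\hat x$ from $O$ to $\Gamma$ with*
$$|\hat x-x|\le Z(x)r,\qquad D(\hat x,\hat y)\le C|x-y|/r+Z(x).$$

*(c) On $\Omega_n$, a vertex $v\in O\cap\Gamma$ satisfies $D(v,\hat v)\le Z(v)$. The component of any other vertex $v\in O$ has at most $kZ(v)$ vertices, all within graph distance $Z(v)$ and Euclidean distance $Z(v)r$ of $v$.*

*For the Poisson process of intensity $k/\eta_d$, the first bound in (a) holds with $O=\mathbb R^d$ and $r=1$, and (b) and (c) hold almost surely. In that case $\Gamma$ is the unique infinite component.*

**Proof** *Step 1: good sites.* Divide $[0,1]^d$ into $\lceil1/(\kappa r)\rceil^d$ equal cubes. Their images partition the chart into *cells*, indexed by a box $\Lambda$. Choose a point $x_z$ in each cell. For a suitable small constant $\kappa$ there is a constant $\delta\le1$ such that the union of two adjacent cells has diameter at most $\delta r$, and every ball of radius $2\delta r$ has mass at most $k/(2n)$. Choose $M$ so that every ball of radius $Mr$ centered in $\mathcal X$ has mass at least $2k/n$.

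Call $z$ good if its cell contains a sample point, the closed ball $B(x_z,2\delta r)$ contains at most $k$ sample points, and the open ball $B(x_z,Mr)$ contains more than $k$. Vertices in the same or adjacent good cells are adjacent in $G_n$. By Chernoff bounds, a site is bad with Poisson probability at most $3\exp(-k/C)$. For any fixed $\varepsilon$, Lemma 12 therefore applies once $k_0$ is large. We fix $\varepsilon$ in Step 3. Let $\Omega_n$ be the event that $\max R\le\log^2(1/r)$ in every chart. It holds whp, and we work on it in Steps 2 to 4.

*Step 2: detours.* A *cluster* $S$ is a connected component of the bad sites. It is heavy, hence small, so the complement of its bounding box in $\Lambda$ is connected. Here we use $d\ge2$. Let $U_S$ be the component of $\Lambda\setminus S$ containing this complement. Call $\Lambda\setminus U_S$ the *hull* of $S$. A site is *free* if it lies in no hull. Free sites are good.

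We use the following case of Lemma 2 of Timár (2013). If triangles generate the cycle space of a graph and $S$ is connected, then the neighbors of $S$ in any one component of its complement form a connected set. The hypothesis holds for $\Lambda$, whose cycle space is generated by cycles inside unit cubes, and these cubes are cliques. So the neighbors of $S$ in $U_S$ form a connected set of good sites.

Let $y,y'$ be free sites and $z$ any site. Join $y$ to $z$ and $z$ to $y'$ by shortest lattice paths, forming a path $\pi$. The union of $\pi$ and the clusters it meets is connected and contains $z$. It thus has at most $\max\{2|\pi|,R(z)\}$ sites. For each cluster that the path still meets, replace the part between the first and last visit to its hull by a path through its neighbors in $U_S$. This adds only good sites. We end with a path of good sites, all in or adjacent to the above union. Hence all vertices in free cells lie in one component $\Gamma$, and vertices $u,u'$ in the cells $y,y'$ satisfy
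$$D(u,u')\le C\big(|y-z|+|y'-z|+R(z)\big). \tag{5}$$

*Step 3: chains of sites that are not free.* For a bad site $y$, let $S(y)$ be its cluster. For a good site that is not free, let $S(y)$ be any cluster whose hull contains it. Put $s(y)=|S(y)|$, so that $y$ is within $s(y)$ of $S(y)$. For free sites put $s(y)=1$.

Let $u$ be a vertex in cell $y$, and let $\varrho(u)$ be the distance to its $k$th nearest neighbor. All sites $z$ with $|x_z-u|\le\varrho(u)-Mr$ are bad. They include all sites within lattice distance $(\varrho(u)/r-M-1)/C$ of $y$. Hence
$$\varrho(u)\le Cs(y)r. \tag{6}$$
In particular, all edges of $G_n$ have length $o(1)$. Also, an edge between cells $y,y'$ forces
$$|y-y'|\le C_1(s(y)+s(y')), \tag{7}$$
where $C_1\ge1$ depends only on $\kappa$, $M$ and the charts. Fix $\varepsilon=1/(2C_1+6)$.

Let $z=y_0,\dots,y_l$ be sites that are not free, with consecutive sites satisfying (7). We claim that
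$$s(y_l)\le R(z),\qquad|y_l-z|\le2R(z). \tag{8}$$
Erase loops from the sequence $S(y_0),\dots,S(y_l)$. This leaves distinct clusters $S_i$, with consecutive ones at distance at most $(C_1+1)(|S_i|+|S_{i+1}|)$. Join them in order, and join $z$ to the first, by shortest lattice paths. The resulting connected set has at most $(2C_1+4)\sum_i|S_i|$ sites, so it is heavy. Its size is therefore less than $R(z)$, which gives (8).

Applying (8) along a straight lattice path shows that some free site lies within $3R(z)$ of $z$. For $x$ in cell $z$, let $\hat x$ be a vertex in a nearest free cell. Then (5) gives (b), provided $Z\ge CR(z)$ on cell $z$.

*Step 4: arbitrary vertices.* Let $v\in O$ be a vertex in cell $z$. If $z$ is free, (c) is clear. Otherwise let $H$ be the set of vertices reachable from $v$ without visiting a vertex in a free cell. By (7), (8) and induction along paths, $H$ stays within $CR(z)r$ of $v$. The induction never leaves the chart, because this distance and all edge lengths are $o(1)$. By (6) and (8), all neighbors of vertices of $H$ also lie within $C_2R(z)r$ of $x_z$. Let $Y(z)$ count the sample points in this ball.

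If $H$ contains a vertex at graph distance $t$ from $v$, it contains vertices at all the distances $0,3,6,\dots$ up to $t$. Their neighborhoods are disjoint, so $t\le3Y(z)/k$. If $H$ has no neighbor in a free cell, it is a component other than $\Gamma$, with at most $Y(z)$ vertices. Otherwise $v\in\Gamma$, and (5) gives $D(v,\hat v)\le3Y(z)/k+CR(z)$. Thus (b) and (c) hold with $Z=C(R(z)+Y(z)/k)$ on cell $z$.

*Step 5: moments.* The number of sample points within $C_2tr$ of $x_z$ has $2j$th moment at most $C_j(kt^d)^{2j}$ for $t\ge1$. By the Cauchy–Schwarz inequality and Lemma 12,
$$\mathbb E(Y(z)/k)^j\le C_j\sum_{t\ge1}t^{dj}\Pr(R(z)=t)^{1/2}\le C_j'.$$
A ball of radius $r$ meets boundedly many cells, which gives the first bound in (a). There are $O(n/k)$ cells, each with at most $kZ$ vertices, which gives the second.

For the Poisson process use cubic cells and $\Lambda=\mathbb Z^d$. All $R(z)$ are almost surely finite, and the same proof applies. ■

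By (a) and a union bound, the supremum of $Z$ over a ball of radius $Lr$ exceeds $\sqrt L$ with probability $O(1/L)$.

**Proof [Proposition 7].** For each $O$ with $\Gamma_O\subset W_n$, take a $tK^{-1/d}$-net of $O$ with at most $C(1+K/t^d)$ points $x$, and put the vertices $\hat x$ into $S_n$. Add one vertex from every component of $W_n$.

In a component of $W_n$ that is none of the $\Gamma_O$, every vertex $v$ has $Z(v)\ge m_n$, by (c). By (a) there are $o_P(n)$ such vertices, hence $o_P(K)$ such components. So $|S_n|\le\varepsilon K$ whp if $t$ is large. By (b) and (c), $D(v,S_n)\le Ctm_n^{1/d}+2Z(v)$ for $v\in W_n\cap O$. Since $\sigma$ has order $m_n^{1/d}$, the claim follows from (a). ■

### A.3. Sharp distance bounds at a fixed scale

For a cube $q$ of side $\ell$ and $\varepsilon\le1/10$, consider the following condition.

- **(S1)** Every open ball of radius $\varepsilon\ell$ in $7q$ contains more than $k$ sample points.

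By (E), it implies that all edges meeting $5q$ have length at most $\varepsilon\ell$. It also implies that the edges between vertices of $5q$ are determined by the points in $7q$.

**Lemma 15 (The homogeneous graph)** *Fix $k\ge k_0$ and consider the Poisson process of intensity $k/\eta_d$. There are $\mu\in(0,\infty)$ and $\theta\in(0,1]$ such that, for cubes $q$ of side $\ell\to\infty$,*
$$\sup_{u,v\in\Gamma\cap q}\big|D(u,v)-\mu|u-v|\big|=o_P(\ell),\qquad|\Gamma\cap q|=(\theta+o_P(1))\frac{k\ell^d}{\eta_d}.$$
*The largest Euclidean diameter of another component with a vertex in $q$ is $o_P(\ell)$.*

**Proof** Let $x^*$ be the point of $\Gamma$ nearest to $x$. By Lemma 14, $|x^*-x|\le Z(x)$ and $D(x^*,\hat x)\le Z(x^*)+CZ(x)$. The right side has uniformly bounded mean, by (a) and the Cauchy–Schwarz inequality. So the subadditive array $D((ie_1)^*,(je_1)^*)$ is integrable, as well as stationary and ergodic. By Kingman's theorem (1973), $D(0^*,(je_1)^*)/j$ converges almost surely to a constant $\mu<\infty$.

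To see that $\mu>0$, take a grid of large fixed side and call a cube good if it satisfies (S1) with $\varepsilon=1/10$. Lemmas 12 and 13 then apply with $t=1$.

By Euclidean invariance and (b), $D(\widehat{\ell x},\widehat{\ell y})/\ell\to\mu|x-y|$ in probability for all fixed $x,y$. Apply this on a fine finite net of the unit cube. Since $\sup_qZ=o_P(\ell)$, (b) and (c) extend the estimate to all $u,v\in\Gamma\cap q$, and (c) bounds the other components. The count follows from the ergodic theorem for the nonempty stationary point process $\Gamma$. ■

If $k\to\infty$, put $\mu=\theta=1$. Call a vertex of $q$ *anchored* if a path joins it to a vertex at Euclidean distance at least $\ell$. Call $q$ *$\varepsilon$-sound* if it satisfies (S1) and the following.

- **(S2)** Every path inside $5q$ between vertices $u,v$ has at least $\mu|u-v|-\varepsilon\ell$ edges.
- **(S3)** Any two anchored vertices $u,v\in q$ are joined inside $5q$ by a path of at most $\mu|u-v|+\varepsilon\ell$ edges.
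- **(S4)** $q$ contains $(\theta\pm\varepsilon)k\ell^d/\eta_d$ anchored vertices.

Because of (S1), soundness depends only on the points in $7q$.

Fix a continuity point $x_0$ of $p$ in the interior of $\mathcal X$, and let $Q$ be the tile containing it. For the rest of this appendix, multiply all lengths by $(\eta_dnp(x_0)/k)^{1/d}$. Then $r$ becomes a constant, and the side $L$ of $Q$ has order $m_n^{1/d}\to\infty$. The intensity is $(1+o(1))k/\eta_d$ uniformly on $3Q$.

**Lemma 16 (Most cubes are sound)** *Fix $\varepsilon\in(0,1/10]$ and $\beta>0$. For every sufficiently large $\ell$, and then all large $n$, each cube of side $\ell$ in $2Q$ is $\varepsilon$-sound with probability at least $1-\beta$ for the Poisson process of intensity $np$.*

**Proof** If $k\to\infty$, apply Lemma 10 to $7q$ and to $q$, with $\ell\ge3/\varepsilon$ and small $\gamma$. This gives (S1) to (S3) and shows that all vertices of $q$ are anchored. Chebyshev's inequality gives (S4).

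Let $k$ be constant. For fixed $\ell$, the process on $7q$ is within $o(1)$ in total variation of the homogeneous one, uniformly in $q$. So it suffices to treat the homogeneous process as $\ell\to\infty$. Then (S1) holds whp. Lemma 15, applied to $q$ and $5q$, shows that whp the anchored vertices are exactly $\Gamma\cap q$, and that (S2), (S4) and the length bound in (S3) hold.

It remains to confine shortest paths. If one between $u,v\in\Gamma\cap q$ left $3q$, its first vertex $w$ outside $3q$ would lie in $5q$. Lemma 15 would give $|u-w|+|w-v|\le|u-v|+o_P(\ell)$. Whp this is impossible, because $w$ is at distance at least $\ell$ from $[u,v]$. ■

### A.4. From the fixed scale to a tile

**Proof [Proposition 6].** As in Section 4.4, it suffices to show that $Q$ is accurate whp, for all $T$ above a threshold independent of $x_0$. Choose $O$ containing $x_0$, so that $3Q\subset O$ for large $n$. We work on the event that $\Omega_n$ holds and $\sup_{3Q}Z\le\sqrt L$. It has probability tending to one, and expectations below are restricted to it. On this event $\Gamma$ has Euclidean diameter at least $L/2$.

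Fix a small $\varepsilon$. Call a cube of side $\ell$ *clean* if it is $\varepsilon$-sound and $rZ<\ell/4$ on it. For large $n$, the anchored vertices of a clean cube are exactly its vertices in $\Gamma$. By Lemmas 14 and 16 we can fix $\ell\ge1/\varepsilon$ with two properties. Each such cube in $2Q$ is clean with probability at least $1-\varepsilon^2$. Also, Lemma 12 applies to a grid of these cubes when good means sound. The constants below do not depend on $\varepsilon$ or $\ell$.

*Counts.* By (S4) and the Cauchy–Schwarz inequality, each cube $q$ of side $\ell$ satisfies
$$\mathbb E\big|\,|\Gamma\cap q|-\theta k\ell^d/\eta_d\big|\le C\varepsilon k\ell^d.$$
Sum over the grid cubes inside one of the $J^d$ subcubes $Q'$ of $Q$. The uncovered part of $Q'$ has relative volume $o(1)$. As $\varepsilon$ is arbitrary, $|\Gamma\cap Q'|=(\theta+o_P(1))nP(Q)/J^d$.

If $\theta T^dp_{\min}>1$, it follows that $\Gamma\subset W_n$ whp. Any other component with a vertex in $Q$ has at most $k\sqrt L<km_n=n/K$ vertices. So $W_n\cap Q=\Gamma\cap Q$ whp. Together with Chebyshev's inequality for $|V_n\cap Q|$, this gives (A1).

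*Upper bound.* Let $x,y\in Q$ be deterministic. Divide $[x,y]$ into at most $CL/\ell$ segments $[x',y']$ of length at most $\ell/4$. If the cube of side $\ell$ centered at the midpoint of $[x',y']$ is clean, it contains $\hat x'$ and $\hat y'$. Then (S3) gives
$$D(\hat x',\hat y')\le\mu|x'-y'|+\varepsilon\ell+C(Z(x')+Z(y')).$$
In all cases $D(\hat x',\hat y')\le C\ell+Z(x')$. Summing over the segments gives
$$\mathbb E\big(D(\hat x,\hat y)-\mu|x-y|\big)_+\le C(L/\ell)(\varepsilon\ell+1)\le C\varepsilon L.$$
Thus $D(\hat x,\hat y)\le\mu|x-y|+o_P(L)$. Apply this on a $\delta L$-net of $Q$, use (b) and (c) of Lemma 14, and let $\delta\to0$. We obtain
$$D(u,v)\le\mu|u-v|+o_P(L)\quad\text{uniformly in }u,v\in\Gamma\cap Q. \tag{9}$$

*Lower bound.* Consider a curve as in Lemma 13 that starts in a sound cube $q$. It stays in $5q$, and by (S1) its first and last vertices are at least $(1-2\varepsilon)\ell$ apart. By (S2), Lemma 13 applies with $t=(\mu(1-2\varepsilon)-\varepsilon)\ell$. By Lemma 12, the maximum of $R$ over the grid is $O_P(\log L)$. As $\varepsilon$ is arbitrary,
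$$D(v,a)\ge\mu\min\{|v-a|,\operatorname{dist}(v,\partial Q)\}-o_P(L) \tag{10}$$
uniformly in $v\in V_n\cap Q$ and $a\in V_n$.

Finally, $\mu|u-v|=(1+o(1))\sigma|u-v|_Q$ and $L=O(\sigma)$. So (9) and (10) give (A2) and (A3) whp. The bounds $\sqrt T\le T_Q\le T^2$ hold for large $T$ because $p_{\min}\le p(x_0)\le p_{\max}$. ■

## Appendix B. Proof of Part 2 of Theorem 11

Here $d\ge3$, $\phi(t)=\lceil t\rceil^2$, and constants depend only on $d$. Put $E_0(v)=\zeta_dv^{1+2/d}$. By Lemma 3,
$$|E(v)-E_0(v)|\le Cv^{1+1/d},\qquad v\ge1. \tag{11}$$
We show that the second derivative of $E$ never exceeds that of $E_0$ by much. By (11) the two agree on average, so $E$ can only rarely be affine.

*Step 1: well spaced configurations.* This is a variant of the argument for the Delone property of optimal quantizers (Gruber, 2004). Fix a large $v$, and put $s=v^{1/d}$ and $c=1/v$. Let $-\lambda$ be a subgradient of $e$ at $c$, so that $f(\lambda)=e(c)+\lambda c$. Comparing $e$ at $c/2$, $c$ and $2c$ by Lemma 3 shows that $s^{d+2}/C\le\lambda\le Cs^{d+2}$.

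Take a configuration $A$ in a very large cube $Q$, with intensity less than $c$ and error at most $e(c)+\varepsilon$. By the subgradient inequality its intensity is at least $c-\varepsilon/\lambda$. The quantity
$$\mathcal L(A)=\int_Q\phi(\operatorname{dist}(x,A))\,dx+\lambda|A|$$
is within $\varepsilon\operatorname{vol}Q$ of its lower bound $f(\lambda)\operatorname{vol}Q$. Apply the following moves for as long as possible.

- If some $x\in Q$ is farther than $Ms$ from $A$, add it. The integral over $Q\cap B(x,Ms/4)$ drops by at least $(Ms)^{d+2}/C$. This exceeds $2\lambda$ for a large constant $M$.
- Otherwise, if two centers are within $\kappa s$, delete one. Its cell has volume at most $Cs^d$, and the integrand there rises by at most $Cs(\kappa s+1)$. The total rise is less than $\lambda/2$ for a small constant $\kappa$ and large $s$.

Each move lowers $\mathcal L$ by at least $\lambda/2$, so there are at most $2\varepsilon\operatorname{vol}Q/\lambda$ moves. As $\varepsilon\to0$, the final intensity therefore tends to $c$, and the final error tends to $e(c)$.

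Dilate the final configuration to intensity one, keeping the names $A$ and $Q$. Its covering radius is at most $C$ and its separation is at least $1/C$. So its Voronoi cells in $Q$ are convex polytopes of bounded diameter with a bounded number of facets. Define
$$E_A(u)=\frac u{|A|}\int_Q\phi\big(u^{1/d}\operatorname{dist}(x,A)\big)\,dx .$$
Dilating $A$ by $u^{1/d}$ shows that $E_A(u)\ge E(u)$ for all $u>0$.

*Step 2: the second derivative of $E_A$.* Apply (4) to every cell, with its center as origin. This gives
$$E_A(u)=\int_0^u\mathbb E\,\phi(w^{1/d}Y)\,dw. \tag{12}$$
Here $Y\le C$ is the distance to the center from a point drawn with density $a_F/(d|A|)$ on each facet $F$ of each cell. In particular the functions $E_A$ are locally Lipschitz, uniformly in $\varepsilon$. By Step 1, $E_A(v)\to E(v)$ as $\varepsilon\to0$. Comparing (12) with (11), for small $\varepsilon$ we get
$$\mathbb EY^2=\frac{d+2}d\zeta_d+O(1/s). \tag{13}$$

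In the hyperplane of each facet, use polar coordinates around the projection of the center. Since facets are convex, every ray meets the facet in an interval. So $Y$ has density
$$\psi(t)=\sum_F\frac{a_F}{d|A|}\int_{\mathbb S^{d-2}}t\,(t^2-a_F^2)^{(d-3)/2}\,\mathbf 1\{t\in I_{F,\omega}\}\,d\omega,$$
with intervals $I_{F,\omega}\subset[a_F,C]$. Because $d\ge3$, each integrand is bounded and nondecreasing on its interval. There are at most $C|A|$ facets, so $\psi$ has total variation at most $C$.

By (12), $E_A'(\rho^d)=\sum_{j\ge0}(2j+1)\Pr(Y>j/\rho)$. This is locally Lipschitz in $\rho$. For almost every $\rho\ge1$ its derivative is
$$2\sum_{j\ge1}(j/\rho)^2\psi(j/\rho)+\frac1\rho\sum_{j\ge1}(j/\rho)\psi(j/\rho)=2\rho\,\mathbb EY^2+O(1).$$
We used that $\sum_jg(j/\rho)$ differs from $\rho\int g$ by at most the total variation of $g$. Together with (13), this gives
$$E_A''(u)\le E_0''(u)+Cv^{1/d-1}\quad\text{for almost every }u\in[v-1,v+1].$$

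*Step 3: averaging.* Put $H=E-E_0$. Use $E\le E_A$ at $v\pm h$, and let $\varepsilon\to0$. For all large $v$ and $0<h\le1$ we obtain
$$\frac{H(v+h)-2H(v)+H(v-h)}{h^2}\le Cv^{1/d-1}. \tag{14}$$
Let $\mathcal B$ be the open set on which $E$ is locally affine. On $\mathcal B$, the left side of (14) tends to $-E_0''(v)\le-v^{2/d-1}/C$ as $h\to0$.

Fix a smooth function $\xi\ge0$, supported in $[1/2,3]$ and equal to $1$ on $[1,2]$. For large $V$, integrate the left side of (14) against $\xi(v/V)$. Moving the second difference onto $\xi$ and using (11) shows that the integral is at least $-CV^{1/d}$. Letting $h\to0$ and applying Fatou's lemma with the upper bound (14) gives
$$-CV^{1/d}\le CV^{1/d}-C^{-1}V^{2/d-1}\operatorname{Leb}(\mathcal B\cap[V,2V]).$$
Hence $\operatorname{Leb}(\mathcal B\cap[V,2V])\le CV^{1-1/d}$. Sum over dyadic $V$, and recall that $m$ is non-admissible exactly when $\eta_dm\in\mathcal B$. ■
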